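# Minimax principal component analysis for density-valued functional data observed through samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how accurately the real-valued eigenfunctions of a density-valued random function, in the Bayes Hilbert geometry, can be estimated when the densities are seen only through samples. Each of $n$ subjects supplies $N$ draws at each of $m$ uniformly distributed times, so $M=mN$ draws in all. The densities live on $[0,1]^d$, are bounded away from zero, and have known mixed Hölder smoothness, $\beta$ in time and $\alpha$ in space. Suppose that the leading eigenvalues are separated, that $m\ge n^\delta$ for some $\delta>0$, and that $N\le m^{2\beta}$. We prove that the minimax $L_2$ rate for a fixed eigenfunction is
$$n^{-1/2}+(nM)^{-\beta/(2\beta+1)}+\max_{k\ge2}\,(nM^k)^{-k\alpha/(2k\alpha+(k-1)d)} .$$
Under these conditions the root-$n$ rate is attainable exactly when $M\gtrsim n^{\max\{1/(2\beta),\,d/(8\alpha)\}}$, and there are infinitely many phase transitions if $\alpha<\beta d$. We also give lower bounds for Hilbert-space-valued eigenfunctions and for kernel estimators based on subject-wise pre-smoothing. For $N=1$ we show that $\log n$ draws per subject is the threshold for polynomial rates.

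Keywords: principal component analysis, functional data, Bayes Hilbert space, compositional counts, minimax rate

## 1. Introduction

Functional principal component analysis (FPCA) summarizes a sample of random curves by a few eigenfunctions. In many applications the value of a curve at each time is a composition or a probability density. Such values have a natural Hilbert structure, built from logarithms (Aitchison, 1986; van den Boogaart *et al.*, 2014). Kim *et al.* (2020) proposed an FPCA for Hilbertian curves whose eigenfunctions are real-valued, and hence easy to display and interpret. Related constructions are due to Chen *et al.* (2017) and Dubey and Müller (2020). Kim *et al.* (2020) obtained the rate $n^{-1/2}$ for $n$ completely observed curves. Densities, however, are seldom observed. One usually has a few draws from each, and the logarithm of an empirical distribution is not defined. We ask how many draws the method needs, and what can be achieved with fewer.

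For real-valued curves with additive noise, the effect of discrete sampling is well understood (Hall *et al.*, 2006), and Yan and Yao (2026) recently gave a minimax theory that includes eigenfunctions of growing index. There each measurement is unbiased for the value of the curve, whereas a sample gives no unbiased estimator of a log-density. Petersen and Müller (2016) and Zhou and Müller (2023), who work in other geometries, estimate each distribution first, and their bounds include the error of that step. In the Bayes geometry, Czolková *et al.* (2026) study FPCA for multivariate densities, and Steyer and Greven (2023) handle small samples through a latent Gaussian model. We know of no minimax rate for eigenfunctions in this geometry when the densities are sampled.

In this paper we obtain that rate, up to constants, for smooth densities bounded away from zero. No parametric model is imposed on the law of the curves. We assume that the times are uniform, that their number grows at least like a small power of $n$, and that the number of draws per time is not too large in comparison. Theorem 3 is the precise statement. The rate contains one term for every integer $k\ge2$, which measures how often $k$ draws from one subject fall close together. When the densities are rougher in space than in time, in the sense that $\alpha/d<\beta$, infinitely many of these terms take turns in determining the rate.

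For example, take Lipschitz densities on the unit square that vary twice differentiably in time, with one draw at each time. Then $n^{1/4}$ draws per subject are necessary and sufficient for the root-$n$ rate. The Hilbert-space-valued eigenfunctions of Lin and Yao (2019) need at least order $n$ draws per subject. So does every estimator of the autocovariance kernel that first reconstructs each curve from its own data. We make these comparisons in Section 4, and we treat logarithmic sample sizes in Section 5.

## 2. Methodology

Let $\mathcal U=[0,1]^d$. The Bayes Hilbert space $\mathbb H$ identifies a density on $\mathcal U$ with its logarithm modulo additive constants. Its inner product is
$$\langle g,h\rangle=\int_{\mathcal U} gh-\int_{\mathcal U} g\int_{\mathcal U} h .$$
We write $\|\cdot\|$ for the ordinary $L_2$ norm on any cube, and $\operatorname{dist}(\phi,\phi')=\min_\pm\|\phi\pm\phi'\|$.

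The Hölder space $\mathcal C^\beta$ consists of functions with $\lceil\beta\rceil-1$ derivatives, the last of which are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Its norm is the largest of the sup-norms and Hölder constants involved. For a function $f(t,u)$, let $\|f\|_{\beta,\alpha}$ be the $\mathcal C^\beta$ norm of $t\mapsto f(t,\cdot)$ as a map from $[0,1]$ into $\mathcal C^\alpha(\mathcal U)$. Fix $\alpha,\beta>0$ and $B>1$, and put
$$\mathcal F=\Big\{f:\ f\ge 1/B,\ \ \|f\|_{\beta,\alpha}\le B,\ \ \int_{\mathcal U} f(t,u)\,du=1\text{ for all }t\Big\}.$$
The letter $A$ denotes constants that may change from line to line.

### 2.1. Eigenanalysis for sampled density curves

Let $f_1,\dots,f_n$ be independent copies of a random element $f$ of $\mathcal F$. Write $X(t)=\log f(t,\cdot)$ and $X_i(t)=\log f_i(t,\cdot)$. The autocovariance kernel of Kim *et al.* (2020) is
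$$C(s,t)=E\langle X(s)-EX(s),\,X(t)-EX(t)\rangle=\sum_{l\ge1}\lambda_l\phi_l(s)\phi_l(t),$$
with $\lambda_1\ge\lambda_2\ge\cdots\ge0$. Their estimator, which requires the curves themselves, is
$$\tilde C(s,t)=\sum_{i,i'=1}^n c_{ii'}\langle X_i(s),X_{i'}(t)\rangle,\qquad c_{ii'}=n^{-1}I(i=i')-n^{-2}. \tag{2.1}$$
We call it the oracle and denote its eigenfunctions by $\tilde\phi_l$. Since $X$ is bounded, $E\|\tilde C-C\|^2\le A/n$.

For subject $i$ we observe independent uniform times $T_{i1},\dots,T_{im}$, independent of the curves. At time $T_{il}$ we observe $N$ draws $U_{il1},\dots,U_{ilN}$ from $f_i(T_{il},\cdot)$. All draws are independent given the curves and times. Put $M=mN$.

Fix $j\ge1$ and $\gamma>0$. Let $\mathcal P$ be the class of laws on $\mathcal F$ with $\min_{l\le j}(\lambda_l-\lambda_{l+1})\ge\gamma$. The minimax risk is
$$\mathcal R=\inf_{\hat\phi}\sup_{P\in\mathcal P}E\operatorname{dist}(\hat\phi,\phi_j).$$
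We describe it through the numbers
$$r_k=(nM^k)^{-s_k/(2s_k+1)},\qquad s_1=\beta,\qquad s_k=\frac{k\alpha}{(k-1)d}\quad(k\ge2). \tag{2.2}$$

For a symmetric kernel $\hat C$, let $\hat\phi_j$ be a unit eigenfunction for its $j$th largest positive eigenvalue, or any unit function if there is none. The Davis–Kahan inequality (Davis and Kahan, 1970) gives, for $P\in\mathcal P$,
$$\operatorname{dist}(\hat\phi_j,\phi_j)\le 4\gamma^{-1}\|\hat C-C\|. \tag{2.3}$$
It therefore suffices to approximate the oracle kernel.

### 2.2. Estimation of eigenfunctions

We expand the inner products in (2.1) into multilinear terms and estimate each term without bias. We keep a term only if a bound on its size exceeds a bound on its standard error after averaging over subjects.

In this subsection the curves $f_i\in\mathcal F$ are held fixed. Let $K\ge1$ be an integer with $m\ge8K$, and put $m_1=\lfloor m/(8K)\rfloor$. For each subject, reserve $\lceil m/2\rceil$ times for a pilot estimator, and form $2K$ disjoint groups of $2m_1$ times from the rest. Until $K$ is fixed in Step 6, the constants $A$ depend only on $(\alpha,\beta,d,B)$. We omit the index $i$ in Steps 1–3.

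*Step 1: replacing the logarithm by a polynomial.* The pairs $(T_l,U_{l1})$ in the pilot sample are independent with density $f$ on $[0,1]^{1+d}$. This density is Hölder continuous with exponent $\alpha_0=\min(\alpha,\beta,1)$. Let $\bar f$ be their histogram on cubes of side $\ell$, truncated to $[1/B,B]$. By Hoeffding's inequality, at every point,
$$\big(E|\bar f-f|^{2K+2}\big)^{1/(2K+2)}\le A\big\{\ell^{\alpha_0}+\ell^{-1-d}(K/m)^{1/2}\big\}.$$
Choose the integer $1/\ell$ to balance the two terms. The bound becomes $A(K/m)^{c_0}$, where $c_0=\alpha_0/\{2(\alpha_0+1+d)\}$.

Write the Taylor polynomial of the logarithm at $\bar f$ as
$$\log\bar f-\sum_{r=1}^K\frac{(1-f/\bar f)^r}{r}=\sum_{p=0}^K w_pf^p .$$
The coefficients $w_p(t,u)$ depend only on the pilot, and $|w_p|\le A^K$. The remainder is at most $(B|f-\bar f|)^{K+1}$ in absolute value. Hence
$$\sup_{t,u}\Big(E\Big|\log f-\sum_{p=0}^K w_pf^p\Big|^2\Big)^{1/2}\le A^K(K/m)^{c_0K}. \tag{2.4}$$

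*Step 2: separating scales.* Consider the $L_2[0,1]$ projections onto piecewise polynomials of degree less than $\beta$ on dyadic intervals of length $2^{-a}$. Let $\Delta_a$ be the difference between the projections at levels $a$ and $a-1$, with $\Delta_0$ the projection at level $0$. Define $\Gamma_b$ on $L_2(\mathcal U)$ in the same way, using degree less than $\alpha$ and cubes of side $2^{-b}$. These operators are orthogonal projections, and their kernels satisfy
$$\sup_t\int\Delta_a(t,x)^2dx\le A2^a,\qquad \sup_u\int\Gamma_b(u,z)^2dz\le A2^{db}.$$

By Taylor's theorem, $g\mapsto(\Gamma_bg)(u)$ is a linear functional on $\mathcal C^\alpha$ of norm at most $A2^{-\alpha b}$. The analogous statement holds for $\Delta_a$. Thus, with $f_{ab}=\Delta_a\Gamma_bf$,
$$\sup_u\|(\Gamma_bf)(\cdot,u)\|_{\mathcal C^\beta}\le A2^{-\alpha b},\qquad \|f_{ab}\|_\infty\le A2^{-\beta a-\alpha b},\qquad f=\sum_{a,b\ge0}f_{ab}. \tag{2.5}$$

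*Step 3: estimating one block from one group.* We first construct a quadrature rule with a control variate, a device that goes back to Bakhvalov (1959).

Divide a dyadic interval into $2\lceil\beta\rceil$ equal parts, and call it full if every part contains a time from the first half of the group. For $x\in[0,1]$, take the smallest full dyadic interval containing $x$, and denote its length by $D(x)$. Select one time from each of its odd-numbered parts. Let $(\mathcal Jh)(x)=\sum_l\omega_l(x)h(T_l)$ be the Lagrange interpolant of a function $h$ at these times. If no full interval contains $x$, put $(\mathcal Jh)(x)=0$ and $D(x)=1$.

The selected times are separated by at least $D(x)/(2\lceil\beta\rceil)$. Therefore
$$\sum_l|\omega_l(x)|\le A,\qquad |h(x)-\mathcal Jh(x)|\le A\|h\|_{\mathcal C^\beta}D(x)^\beta .$$
A dyadic interval of length $2^{-a}$ fails to be full with probability at most $A\exp(-m_12^{-a}/A)$. Summing over $a$ gives $ED(x)^{2\beta}\le Am_1^{-2\beta}$.

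Define weights $\kappa_{al}(t)$, depending only on the times in the group, by
$$\sum_l\kappa_{al}(t)h(T_l)=\Delta_a(\mathcal Jh)(t)+\frac1{m_1}\sum_{l\in\text{second half}}\Delta_a(t,T_l)\,(h-\mathcal Jh)(T_l).$$
Given the first half, the right side has mean $\Delta_ah(t)$ and variance at most $m_1^{-1}\int\Delta_a(t,x)^2(h-\mathcal Jh)(x)^2dx$. This proves the first of the bounds
$$\operatorname{var}\Big(\sum_l\kappa_{al}(t)h(T_l)\Big)\le\frac{A2^a\|h\|^2_{\mathcal C^\beta}}{m_1^{2\beta+1}},\qquad E\sum_l\kappa_{al}(t)^2\le \frac{A2^a}{m_1}. \tag{2.6}$$
For the second bound, note that $\kappa_{al}(t)=\Delta_a(t,T_l)/m_1$ in the second half. In the first half, $\kappa_{al}(t)$ is conditionally centered with variance at most $m_1^{-1}\int\Delta_a(t,x)^2\omega_l(x)^2dx$, and $\sum_l\omega_l^2\le A$.

We now estimate $f_{ab}$ without bias by
$$\hat f_{ab}(t,u)=\sum_l\kappa_{al}(t)\,\frac1N\sum_{\nu=1}^N\Gamma_b(u,U_{l\nu}).$$
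Write $\hat f_{ab}=f_{ab}+e'+e''$, where $f_{ab}+e'$ is the conditional mean given the times. By (2.5) and (2.6), for all $t$, $u$ and $g\in L_2(\mathcal U)$,
$$Ee'(t,u)^2\le\frac{A2^{a-2\alpha b}}{m_1^{2\beta+1}},\qquad Ee''(t,u)^2\le\frac{A2^{a+db}}{m_1N},\qquad E\Big(\int g\,e''(t,\cdot)\Big)^2\le\frac{A2^a\|g\|^2}{m_1N}. \tag{2.7}$$
The last inequality uses $\int(\Gamma_bg)^2f(T_l,\cdot)\le B\|g\|^2$. It lacks the factor $2^{db}$, and this saving produces the exponents $s_k$.

*Step 4: estimating products.* Let $\iota=(p,q,\mathbf a,\mathbf b)$, where $0\le p,q\le K$ and $\mathbf a,\mathbf b$ are vectors of $p+q$ nonnegative integers. Put
$$G^\iota_{ii'}(s,t)=\Big\langle w_{ip}(s,\cdot)\prod_{r\le p}f_{i,a_rb_r}(s,\cdot),\ \ w_{i'q}(t,\cdot)\prod_{p<r\le p+q}f_{i',a_rb_r}(t,\cdot)\Big\rangle .$$
By (2.5), $\sum_\iota G^\iota_{ii'}$ is the inner product of the two Taylor polynomials. Moreover,
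$$|G^\iota_{ii'}|\le A^K\sigma_\iota,\qquad \sigma_\iota=2^{-\beta|\mathbf a|-\alpha|\mathbf b|},$$
where $|\mathbf a|$ is the sum of the entries of $\mathbf a$.

Obtain $\hat G^\iota_{ii'}$ by replacing the $r$th block with its estimator from the $r$th group of the subject concerned. Given the pilots, the factors are independent, even when $i=i'$. So $\hat G^\iota_{ii'}$ is conditionally unbiased. We claim that its conditional standard deviation is at most $A^K\tau_\iota$, where
$$\tau_\iota=\sum_{I,I'}\ \prod_{r\notin I\cup I'}2^{-\beta a_r-\alpha b_r}\ \prod_{r\in I}\Big(\frac{2^{a_r-2\alpha b_r}}{m_1^{2\beta+1}}\Big)^{1/2}\ \prod_{r\in I'}\Big(\frac{2^{a_r+db_r}}{m_1N}\Big)^{1/2}\ 2^{-(d/2)\max_{r\in I'}b_r}. \tag{2.8}$$
The sum is over disjoint sets $I,I'\subset\{1,\dots,p+q\}$ that are not both empty. An empty maximum is zero.

To prove the claim, expand each estimated block as $f_{ab}+e'+e''$. Consider the term with $e'$ at the positions in $I$ and $e''$ at those in $I'$. If $I'$ is empty, apply the Cauchy–Schwarz inequality, independence, (2.5) and (2.7).

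Otherwise choose $r^*\in I'$ with the largest $b_r$. By symmetry we may suppose that $r^*\le p$. The term then equals $\int g\,e''_{r^*}(s,\cdot)$ with $g=g_1(g_2-\int g_2)$. Here $g_1$ is the product of the other factors in the first argument, and $g_2$ is the second argument. The three objects $g_1$, $g_2$ and $e''_{r^*}$ are conditionally independent, and
$$E\|g\|^2\le4\sup_uEg_1(u)^2\,\sup_uEg_2(u)^2 .$$
Use the last bound in (2.7) for $r^*$ and the pointwise bounds for the other factors. This gives the corresponding summand of (2.8), and Minkowski's inequality proves the claim.

*Step 5: truncation.* Let $\mathcal I=\{\iota:n^{-1/2}\tau_\iota\le\sigma_\iota\}$. This set is finite, since $\tau_\iota\ge(m_1N)^{-K}$ whenever $p+q\ge1$. Our estimator is
$$\hat C(s,t)=\frac12\sum_{\iota\in\mathcal I}\sum_{i,i'}c_{ii'}\big\{\hat G^\iota_{ii'}(s,t)+\hat G^\iota_{ii'}(t,s)\big\}.$$

Every row and column of $(|c_{ii'}|)$ sums to at most $2/n$. Terms belonging to disjoint pairs of subjects are conditionally independent. Hence the conditional standard deviation of $\sum_{i,i'}c_{ii'}\hat G^\iota_{ii'}$ is at most $4n^{-1/2}A^K\tau_\iota$. A discarded index contributes at most $2A^K\sigma_\iota$. Adding the Taylor error (2.4), we get
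$$\big(E\|\hat C-\tilde C\|^2\big)^{1/2}\le A^K\Big\{(K/m)^{c_0K}+\sum_\iota\min(\sigma_\iota,n^{-1/2}\tau_\iota)\Big\}.$$

Bound each minimum by the sum of the minima over the summands of (2.8). For given $I$ and $I'$, the factors $2^{-\beta a_r-\alpha b_r}$ for $r\notin I\cup I'$ and $2^{-\alpha b_r}$ for $r\in I$ are common to both arguments. Their product sums to at most $A^K$. There are at most $A^K$ choices of $(p,q,I,I')$. With $h=|I|$ and $k=|I'|$, we obtain
$$\big(E\|\hat C-\tilde C\|^2\big)^{1/2}\le A^K\Big\{(K/m)^{c_0K}+\max_{1\le h+k\le2K}S_{hk}\Big\}, \tag{2.9}$$
where
$$S_{hk}=\sum_{\mathbf a\in\mathbb N_0^{h+k}}\ \sum_{\mathbf b\in\mathbb N_0^k}\min\big\{2^{-\beta|\mathbf a|-\alpha|\mathbf b|},\ V^{-1/2}2^{(|\mathbf a|+y)/2}\big\},$$
$$y=d\big(|\mathbf b|-\max_rb_r\big),\qquad V=n\,m_1^{(2\beta+1)h}(m_1N)^k .$$

*Step 6: summation.* Suppose that $m\ge n^\delta$. Put $M_0=\min(M,m^{2\beta+1})$ and fix
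$$K=\lceil(\delta^{-1}+2\beta+1)/(2c_0)\rceil .$$
Constants may now depend on $\delta$. For large $n$ we have $m\ge8K$ and $m_1\asymp m$, and the first term in (2.9) is at most $A(nM_0)^{-1/2}$.

Summing two geometric series shows that, for $s,\varrho>0$,
$$\sum_{x\in\mathbb Z}\min\big(\varrho2^{-sx},V^{-1/2}2^{x/2}\big)\le A_s\,\varrho^{1/(2s+1)}V^{-s/(2s+1)}. \tag{2.10}$$
We distinguish three cases.

(i) Let $h+k=1$. Then $y=0$ and $V\gtrsim nM_0$. Apply (2.10) with $s=\beta$ and $\varrho=2^{-\alpha|\mathbf b|}$, and sum over $\mathbf b$. This gives $S_{hk}\le A(nM_0)^{-\beta/(2\beta+1)}$.

(ii) Let $k\ge2$ and $s_k<\beta$. Put $z_r=\max_{r'}b_{r'}-b_r$. Direct calculation gives
$$\alpha|\mathbf b|=s_ky+\frac{\alpha|\mathbf z|}{k-1}. \tag{2.11}$$
For fixed $\mathbf a$ and $\mathbf z$, the integer $x=|\mathbf a|+y$ is strictly increasing in $\max_rb_r$. Apply (2.10) with $s=s_k$ and $\varrho=2^{-(\beta-s_k)|\mathbf a|-\alpha|\mathbf z|/(k-1)}$. The remaining sum over $\mathbf a$ and $\mathbf z$ converges. Since $V\gtrsim nM^k$, we get $S_{hk}\le Ar_k$.

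(iii) In the remaining cases $h+k\ge2$, so $V\gtrsim nM_0^2$. Also $\beta y\le\alpha|\mathbf b|$, either because $y=0$ or by (2.11). Take $0<\beta'<\beta$ and $\theta=1/(2\beta'+1)$. The inequality $\min(u,v)\le u^\theta v^{1-\theta}$ gives
$$S_{hk}\le V^{-\beta'\theta}\sum_{\mathbf a,\mathbf b}2^{-\theta(1-\beta'/\beta)(\beta|\mathbf a|+\alpha|\mathbf b|)}\le A(nM_0^2)^{-\beta'/(2\beta'+1)} .$$
Since $M_0\ge n^\delta$, we have $nM_0^2\ge(nM_0)^{1+\delta/(1+\delta)}$. A fixed $\beta'$ close enough to $\beta$ therefore yields the same bound as in (i).

Together with (2.3), these steps prove our first theorem.

**Theorem 1.** *Let $\delta>0$, $m\ge n^\delta$, $N\ge1$ and $M_0=\min(M,m^{2\beta+1})$. Choose $K$ as in Step 6. For all large $n$ and all fixed $f_1,\dots,f_n\in\mathcal F$,*
$$\big(E\|\hat C-\tilde C\|^2\big)^{1/2}\le A\,\bar r,\qquad \bar r=(nM_0)^{-\beta/(2\beta+1)}+\max_{2\le k\le2K}r_k,$$
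*where $A$ depends only on $(\alpha,\beta,d,B,\delta)$. Consequently $E\|\hat C-C\|\le A(n^{-1/2}+\bar r)$ for every law on $\mathcal F$, and $E\operatorname{dist}(\hat\phi_j,\phi_j)\le A\gamma^{-1}(n^{-1/2}+\bar r)$ for every law in $\mathcal P$.*

### 2.3. Lower bounds and the minimax rate

Constants may now depend on $j$, but not on $k$ or $\delta$. We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.5 and Lemma 2.9).

- Suppose that two hypotheses have Kullback–Leibler (KL) divergence at most $A$ and targets at distance $\epsilon$. Then the minimax risk is at least $e^{-A}\epsilon/8$.
- Let hypotheses be indexed by $\omega\in\{0,1\}^R$, where $R\ge8$, each with KL divergence at most $R/100$ from $\omega=0$. Suppose that the targets are at least $\epsilon$ apart whenever the indices differ in at least $R/8$ places. Then the minimax risk is at least a universal multiple of $\epsilon$.

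The norm $\|\cdot\|_{\beta,\alpha}$ is submultiplicative up to a constant. Since $B>1$, the density curve proportional to $e^g$ therefore belongs to $\mathcal F$ whenever $\|g\|_{\beta,\alpha}$ is small enough.

*A baseline law.* Choose a smooth function $v$ on $\mathcal U$ with $\int v=0$ and $\|v\|=1$ that equals a constant $v_0\ne0$ on $[0,1/2]^d$. Put $\chi_j=1$, and $\chi_l(t)=\sqrt2\cos\{2\pi(l+1)t\}$ for $l<j$. Fix small numbers $\varepsilon_1>\dots>\varepsilon_j>0$.

A subject receives a uniform type $l\in\{1,\dots,j\}$ and an independent fair sign $\zeta$, and has
$$f(t,u)\propto\exp\{\zeta\varepsilon_l\chi_l(t)v(u)\}.$$
The resulting kernel is $j^{-1}\sum_l\varepsilon_l^2\chi_l(s)\chi_l(t)$. Let $2\gamma_0$ be the smallest of its first $j$ eigenvalue gaps, and assume that $\gamma\le\gamma_0$. We perturb only the subjects of type $j$, and always so little that the law stays in $\mathcal P$.

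*The term $r_1$.* Divide $[0,1]$ into $R=8\lceil(nM)^{1/(2\beta+1)}\rceil$ equal intervals. In the $\nu$th interval, take $j+1$ rescaled smooth bumps with disjoint supports. Let $\psi_\nu$ be a combination of them, with unit coefficient vector, that is orthogonal to $\chi_1,\dots,\chi_j$. Replace $\chi_j$ by $\chi_j+h_\omega$, where $h_\omega=cR^{-\beta}\sum_\nu\omega_\nu\psi_\nu$. Then $\|h_\omega\|_{\mathcal C^\beta}\le Ac$.

The $j$th eigenfunction is now proportional to $\chi_j+h_\omega$. Indices differing in at least $R/8$ places thus give eigenfunctions at distance $\gtrsim cR^{-\beta}$. Even if the types and signs are revealed, the KL divergence from the baseline is at most $AnM\|h_\omega\|^2\le Ac^2R$. Taking $c$ small gives $\mathcal R\gtrsim r_1$.

*A rotation device.* The other bounds use two hypotheses $\theta=\pm1$. Under them, a subject of type $j$ has
$$f(t,u)\propto\exp\{\zeta\varepsilon_jv(u)+Y(t,u)\},$$
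where $Y$ is random and $|Y|\le2\varepsilon$ for a small $\varepsilon$. We shall arrange that:

- the marginal law of $Y$ does not depend on $\theta$;
- this law is invariant under shifts of $t$ modulo 1;
- for some number $\Lambda$,
$$E_\theta\big[\zeta\langle v,Y(t,\cdot)\rangle\big]=\theta\Lambda\cos(2\pi t). \tag{2.12}$$

Expanding the inner product gives the exact formula
$$C_\theta(s,t)=C_0(s,t)+\theta j^{-1}\varepsilon_j\Lambda\{\cos(2\pi s)+\cos(2\pi t)\}.$$
Here $C_0$ does not depend on $\theta$. It is the baseline kernel plus a symmetric shift-invariant kernel of size $O(\varepsilon^2)$, so it is diagonal in the real Fourier basis. The last term has size $O(\varepsilon)$ and acts only on the span of $1$ and $\sqrt2\cos(2\pi t)$.

Diagonalizing this $2\times2$ block shows that, for small $\varepsilon$, the $j$th eigenfunction is
$$\cos\vartheta+\theta\sin\vartheta\cdot\sqrt2\cos(2\pi t),\qquad|\vartheta|\asymp|\Lambda| .$$
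Hence $\mathcal R\gtrsim|\Lambda|$ whenever the KL divergence between the two hypotheses is bounded.

*The term $n^{-1/2}$.* Fix a small $\varepsilon$ and take $Y(t,u)=\varepsilon\cos\{2\pi(t-W)\}v(u)$. Given $\zeta$, let $W$ have density $1+\tfrac12n^{-1/2}\theta\zeta\cos(2\pi w)$ on $[0,1]$. Then $W$ is marginally uniform, and (2.12) holds with $\Lambda=\varepsilon n^{-1/2}/4$. The KL divergence is at most 1 even if all types, signs and shifts are revealed. So $\mathcal R\gtrsim n^{-1/2}$.

*The terms $r_k$ for $k\ge2$.* Let $\psi=\psi^{(0)}-\psi^{(1)}/2-\psi^{(2)}/2$, where the $\psi^{(l)}$ are translates of a nonzero smooth bump with values in $[0,1]$. Their supports are disjoint and lie inside $(0,1)^d$. Thus $\int\psi=0$.

For an integer $\rho\ge1$, divide $[0,1/2]^d$ into $R=\rho^d$ equal cubes, and now let $\psi_\nu$ be $\psi$ rescaled to the $\nu$th cube. Put $\varepsilon=c_1\rho^{-\alpha}$, where $c_1\le1/20$ is small and $4Bc_1^2\le1$.

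Let $\Pi_+$ and $\Pi_-$ be the laws of a Binomial$(k,1/2)$ variable divided by $k$, conditioned on the binomial variable being even and odd, respectively. The mean value theorem for finite differences gives, for smooth $F$,
$$\int F\,d(\Pi_+-\Pi_-)=(-1)^k2^{1-k}k^{-k}F^{(k)}(\eta_0)\quad\text{for some }\eta_0\in[0,1]. \tag{2.13}$$
In particular, the two laws have the same moments of all orders less than $k$.

Let $W$ be uniform and independent of $\zeta$. Draw a sign $\zeta'$ with $E(\zeta'\mid\zeta,W)=\theta\zeta\cos(2\pi W)$. Then draw $\eta_1,\dots,\eta_R$ independently from $\Pi_{\zeta'}$, and set
$$Y(t,u)=\log\Big\{1+\varepsilon\cos^2\{\pi(t-W)\}\sum_\nu\eta_\nu\psi_\nu(u)\Big\}.$$
Since $\|e^Y-1\|_{\beta,\alpha}\le Ac_1$, the resulting curves lie in $\mathcal F$. Marginally, $\zeta'$ is a fair sign independent of $W$. So the law of $Y$ is shift-invariant and free of $\theta$.

Equation (2.12) holds with
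$$\Lambda=\int_0^1\cos(2\pi w)H(\cos^2\pi w)\,dw=\frac12\int_0^1\sin^2(2\pi w)H'(\cos^2\pi w)\,dw,$$
where
$$H(x)=v_02^{-d-1}\iint\log\{1+\varepsilon x\eta\psi(z)\}\,dz\;d(\Pi_+-\Pi_-)(\eta).$$
Differentiate in $x$ and apply (2.13). This gives
$$H'(x)=-v_02^{-d-k}\,\frac{k!}{k^k}\,\varepsilon^kx^{k-1}\int\frac{\psi(z)^k\,dz}{\{1+\varepsilon x\eta_0\psi(z)\}^{k+1}} .$$

The positive bump contributes at least $(21/20)^{-k-1}(\int\psi^{(0)})^k$ to the last integral. For even $k$ the other bumps contribute positively. For odd $k\ge3$ they cancel at most a fraction $2^{1-k}(21/19)^{k+1}<1/2$ of the contribution of the positive bump. Thus $H'$ has constant sign. Using $k!/k^k\ge e^{-k}$, we find
$$|\Lambda|\ge(c\varepsilon)^k \tag{2.14}$$
for a constant $c>0$ that does not depend on $k$.

It remains to bound the KL divergence. Reveal the types, $\zeta$ and $W$. By convexity, it suffices to bound, in both directions, the divergence between the cases $\zeta'=+1$ and $\zeta'=-1$.

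Because $v$ is constant on the cubes and $\int\psi=0$, neither the normalizing constant of $f(t,\cdot)$ nor the probability of a cube depends on $t$ or on the $\eta_\nu$. Each cube has probability at most $B/R$, and draws outside the cubes carry no information. Condition on the times and on the cube in which each draw falls. Different cubes are then independent.

If a cube contains $L$ draws, their rescaled positions $z_1,\dots,z_L$ have joint density
$$p_\pm=\int\prod_{l=1}^L\{1+\eta x_l\psi(z_l)\}\,d\Pi_\pm(\eta),$$
where the numbers $x_l\in[0,\varepsilon]$ are known. The products $\prod_{l\in J}\psi(z_l)$, for $J\subset\{1,\dots,L\}$, are orthogonal in $L_2$. Those with $|J|<k$ cancel in $p_+-p_-$. Since $p_\pm\ge2^{-L}$, the $\chi^2$ divergence in either direction is at most
$$2^L\sum_{r\ge k}\binom Lr\varepsilon^{2r}\le2^L\binom Lk\varepsilon^{2k}(1+\varepsilon^2)^{L}\le4^L\binom Lk\varepsilon^{2k}.$$

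For $L\sim\text{Binomial}(M,p)$ we have $E\{4^L\binom Lk\}=\binom Mk(4p)^k(1+3p)^{M-k}$. The KL divergence is bounded by the $\chi^2$ divergence, and it adds over cubes and subjects. Therefore
$$\mathrm{KL}\le nR\binom Mk\Big(\frac{4B\varepsilon^2}{R}\Big)^ke^{3BM/R}\le n\binom Mk\rho^{-2k\alpha-(k-1)d}\,e^{3BM/R}. \tag{2.15}$$

If $r_k\le n^{-1/2}$, the bound $\mathcal R\gtrsim r_k$ is already proved. Otherwise take $\rho=\lceil\rho_*\rceil$, where $\rho_*^{2k\alpha+(k-1)d}=nM^k$. Then $\rho_*^{2k\alpha}=r_k^{-2}<n$, so $R^{k-1}\ge M^k$ and hence $R\ge M$. Thus (2.15) is at most $e^{3B}$, and (2.14) gives $\mathcal R\ge c^kr_k$ after decreasing $c$.

Finally, take $k=M+1$ and $\rho=1$. Then (2.15) vanishes, and (2.14) gives $\mathcal R\ge c^{M+1}$. We have proved the following.

**Theorem 2.** *There are $\gamma_0,c>0$, depending only on $(\alpha,\beta,d,B,j)$, such that for $\gamma\le\gamma_0$ and all $n,m,N,k\ge1$,*
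$$\mathcal R\ge\max\big\{c\,n^{-1/2},\ c^kr_k,\ c^{M+1}\big\}.$$

We now compare the two theorems. If $M\ge n^\delta$, then $r_k\le n^{-1/2}$ for all $k\ge\max\{2,d/(2\alpha\delta)\}$, because $s_k>\alpha/d$. So only boundedly many $k$ matter, and the factors $c^k$ are constants.

If $m^{2\beta}\ge N$, then $M_0=M$. If $m^{2\beta}\ge n^{1/(2\beta+1)}$, then $(nm^{2\beta+1})^{-\beta/(2\beta+1)}\le n^{-1/2}$. In either case the upper and lower bounds agree.

Lastly, $r_k\lesssim n^{-1/2}$ is equivalent to $M\gtrsim n^{1/(2ks_k)}$. For $k\ge2$ this exponent is $(k-1)d/(2k^2\alpha)$, which is largest at $k=2$. This gives our main result. Its last assertion follows from Theorem 1 and the Davis–Kahan inequality applied to $\tilde C$.

**Theorem 3.** *Fix $\delta>0$ and $0<\gamma\le\gamma_0$. Assume that*
$$m\ge n^\delta,\qquad m^{2\beta}\ge\min\{N,\ n^{1/(2\beta+1)}\}. \tag{2.16}$$
*Then, as $n\to\infty$,*
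$$\mathcal R\asymp n^{-1/2}+(nM)^{-\beta/(2\beta+1)}+\max_{k\ge2}\,(nM^k)^{-k\alpha/(2k\alpha+(k-1)d)},$$
*and $\hat\phi_j$ attains this rate. In particular, $\mathcal R\asymp n^{-1/2}$ if and only if $M\gtrsim n^{x^*}$, where*
$$x^*=\max\Big\{\frac1{2\beta},\ \frac d{8\alpha}\Big\}.$$
*If $M/n^{x^*}\to\infty$, then $\sqrt n\operatorname{dist}(\hat\phi_j,\tilde\phi_j)\to0$ in probability under every law in $\mathcal P$.*

For $\beta=2$, the second condition in (2.16) holds for every $N$ once $m\ge n^{1/20}$. When that condition fails, Theorems 1 and 2 remain valid, but we do not claim that they match. The estimator uses $\alpha$, $\beta$, $B$ and $\delta$, and we have not tried to make its constants small.

**Remark 1.** The closest theory concerns integral functionals of a single density. From $M$ draws, the optimal rate for a quadratic functional is $M^{-1/2}+M^{-4\alpha/(4\alpha+d)}$ (Bickel and Ritov, 1988; Birgé and Massart, 1995), and cubic terms do not worsen it (Kerkyacharian and Picard, 1996). This agrees with (2.2), since $r_2\ge r_k$ for all $k\ge2$ when $n=1$. Taylor expansion around a pilot and the truncation of multilinear statistics across scales come from this literature; see also Robins *et al.* (2017). Lower bounds by moment matching appear in Lepski *et al.* (1999) and, for many small binomial samples, in Tian *et al.* (2017). What is new here is the effect of averaging over subjects. It makes scales accessible at which a single subject rarely has $k$ draws in one cell, and at those scales terms of every order can determine the rate.

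## 3. Two special cases

We first consider finite compositions, for which only two terms of the rate remain. We then describe the phase diagram for densities when a single draw is made at each time.

### 3.1. Compositional counts

Let $\mathcal U$ be a fixed finite set with at least two points, equipped with the uniform probability measure. Replace the $\mathcal C^\alpha$ norm by the sup-norm. Then $\langle\cdot,\cdot\rangle$ is a multiple of the Aitchison inner product, and the data are multinomial counts with total $N$ at each time.

In Section 2.2, bin only the time variable for the pilot, take $\Gamma_0$ to be the identity, and omit all $b\ge1$. Then $y=0$ throughout, so the arguments for cases (i) and (iii) of Step 6 cover every term. The lower bounds $n^{-1/2}$ and $r_1$ used only that $v$ has mean zero and norm one. Hence, under (2.16) and for small $\gamma$, the minimax rate is
$$n^{-1/2}+(nmN)^{-\beta/(2\beta+1)} .$$
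This includes $N=1$, where all but one entry of every observed count vector is zero. No replacement of zero counts is needed.

### 3.2. One draw from each density

Let $N=1$ and $m\asymp n^x$ with $x>0$, so that Theorem 3 applies. The minimax rate is $n^{-e(x)}$, where $e(x)$ is the minimum of $1/2$, of $(1+x)\beta/(2\beta+1)$, and of
$$e_k(x)=\frac{k\alpha(1+kx)}{2k\alpha+(k-1)d},\qquad k\ge2 .$$
A calculation shows that $e_k(x)<e_{k+1}(x)$ if and only if
$$x>x_k:=\frac{d}{2k(k+1)\alpha+(k^2-k-1)d}.$$

The $x_k$ decrease strictly to zero. Hence, for $k\ge3$, $e_k$ is the smallest of $e_2,e_3,\dots$ on $(x_k,x_{k-1})$. On these intervals $kx\to0$ as $k\to\infty$, so $e_k(x)\to\alpha/(2\alpha+d)$. If $\alpha<\beta d$, this limit is less than $\beta/(2\beta+1)$. It follows that $e=e_k$ on $(x_k,x_{k-1})$ for all large $k$. The minimax exponent is then piecewise linear with infinitely many pieces. Table 1 gives the example of Section 1.

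Table 1: Minimax exponents for $d=2$, $\alpha=1$, $\beta=2$, $N=1$ and $m\asymp n^x$

| Range of $x$ | Dominant term | $e(x)$ |
|---|---|---|
| $x\ge1/4$ | $n^{-1/2}$ | $1/2$ |
| $1/7\le x\le1/4$ | $r_2$ | $(1+2x)/3$ |
| $1/17\le x\le1/7$ | $r_3$ | $3(1+3x)/10$ |
| $1/31\le x\le1/17$ | $r_4$ | $2(1+4x)/7$ |
| $x\to0$ | $r_k$ with $k\to\infty$ | tends to $1/4$ |

## 4. Comparison with other approaches

One alternative is the eigenanalysis of Lin and Yao (2019). For Hilbertian data it uses the covariance operator of $X$ on $L_2([0,1];\mathbb H)$, whose eigenfunctions are $\mathbb H$-valued.

Return to the baseline law of Section 2.3. Divide $\mathcal U$ into $R=\rho^d$ equal cubes, with $\rho=8\lceil(nM)^{1/(2\alpha+d)}\rceil$. In each cube choose, as in the proof for $r_1$, a combination $\psi_\nu$ of rescaled bumps that is orthogonal to $1$ and $v$. For subjects of type $j$, replace $v$ by
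$$v_\omega=v+c\rho^{-\alpha}\sum_\nu\omega_\nu\psi_\nu. \tag{4.1}$$
The covariance operator has the same nonzero eigenvalues as $C$, and its $j$th eigenfunction is proportional to $\chi_j(t)v_\omega(u)$. The KL divergence from the baseline is at most $Ac^2nM\rho^{-2\alpha}\le Ac^2R$. For small $c$, the second fact in Section 2.3 gives a lower bound of order $\rho^{-\alpha}\asymp(nM)^{-\alpha/(2\alpha+d)}$.

A second alternative is pre-smoothing. Let $\check X_i\in L_2([0,1];\mathbb H)$ be obtained by applying a common measurable rule to the data of subject $i$ alone. The rule is otherwise arbitrary and may depend on $n$. Let $\check C$ be (2.1) computed from the $\check X_i$. Suppose that $n\ge2$ and that $E\|\check C-C\|\le\epsilon$ for every law on $\mathcal F$.

Put $\Xi=(1-1/n)^{1/2}\int\check X_1(t)\,dt$, and let $\operatorname{var}$ denote total variance in $\mathbb H$. Integrating the two kernels over $[0,1]^2$ gives
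$$\Big|\operatorname{var}\Xi-\operatorname{var}\int X(t)\,dt\Big|\le\epsilon. \tag{4.2}$$

Consider the time-constant curves $X_\omega=\varepsilon_jv_\omega$, with $v_\omega$ as in (4.1) but with $\rho=8\lceil M^{1/(2\alpha+d)}\rceil$. Let $\mu_\omega$ be the mean of $\Xi$ under the point mass at $X_\omega$. For this law, (4.2) gives $\operatorname{var}\Xi\le\epsilon$. For an equal mixture of two point masses, it then gives
$$\|X_\omega-X_{\omega'}\|_{\mathbb H}^2\le\|\mu_\omega-\mu_{\omega'}\|_{\mathbb H}^2+8\epsilon .$$

Let $\hat\omega$ minimize $\|\Xi-\mu_\omega\|_{\mathbb H}$. Under $X_\omega$ we have $\|\mu_{\hat\omega}-\mu_\omega\|_{\mathbb H}\le2\|\Xi-\mu_\omega\|_{\mathbb H}$, and hence $E\|X_{\hat\omega}-X_\omega\|^2_{\mathbb H}\le12\epsilon$. But $\hat\omega$ uses only $M$ draws. By the second fact in Section 2.3, the worst-case value of this risk is $\gtrsim M^{-2\alpha/(2\alpha+d)}$. We obtain the following theorem.

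**Theorem 4.** *Let $n\ge2$ and $m,N\ge1$.*

*(a) Consider the laws on $\mathcal F$ whose covariance operator on $L_2([0,1];\mathbb H)$ has its first $j$ eigenvalue gaps at least $\gamma$, where $\gamma\le\gamma_0$. Over these laws, the minimax risk for the $j$th $\mathbb H$-valued eigenfunction, up to sign, is $\gtrsim(nM)^{-\alpha/(2\alpha+d)}$. The root-$n$ rate thus requires $M\gtrsim n^{d/(2\alpha)}$.*

*(b) Every subject-wise pre-smoothing estimator satisfies $\sup_PE\|\check C-C\|\gtrsim M^{-2\alpha/(2\alpha+d)}$, where $P$ ranges over all laws on $\mathcal F$. The root-$n$ rate for the kernel thus requires $M\gtrsim n^{1/2+d/(4\alpha)}$.*

When $\beta\ge4\alpha/d$ and (2.16) holds, the number of draws that suffices for real-valued eigenfunctions is the fourth root of the number shown to be necessary in (a). Real-valued eigenfunctions were introduced for ease of interpretation. In this setting they also need far fewer data.

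## 5. Extension to logarithmic sample sizes

The condition $m\ge n^\delta$ cannot simply be dropped. By Theorem 2, consistent estimation over $\mathcal P$ is impossible for bounded $M$, and $\mathcal R\ge n^{-o(1)}$ when $M=o(\log n)$. We show that slightly more than $\log n$ times restore a polynomial rate.

Suppose that $L_n=m/\log n\to\infty$. Use the estimator of Section 2.2 with
$$K=\big\lceil\log n/\sqrt{\log L_n}\,\big\rceil .$$
Then $K=o(\log n)$, so $A^K=n^{o(1)}$ and $m\ge8K$ eventually. Also, for large $n$,
$$(K/m)^{c_0K}\le L_n^{-c_0K}\le n^{-c_0\sqrt{\log L_n}},$$
which is smaller than every power of $n^{-1}$.

Put $s=\min(\beta,\alpha/d)$. Fix $0<s'<s$ and let $\theta=1/(2s'+1)$. In $S_{hk}$ we have $V\ge n$ and $y\le d|\mathbf b|$. As in case (iii) of Step 6,
$$S_{hk}\le n^{-s'\theta}\sum_{\mathbf a,\mathbf b}2^{-\theta\{(\beta-s')|\mathbf a|+(\alpha-s'd)|\mathbf b|\}}\le A_{s'}^K\,n^{-s'/(2s'+1)} .$$
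The constant $A$ in (2.9) does not depend on $K$, and $s'$ is arbitrary. So (2.9) and (2.3) give $\mathcal R\le n^{-s/(2s+1)+o(1)}$.

Conversely, let $M=n^{o(1)}$. Theorem 2 gives $\mathcal R\ge n^{-s_k/(2s_k+1)-o(1)}$ for each fixed $k$, and $\inf_ks_k=s$. The two bounds therefore have the same exponent.

**Theorem 5.** *Fix $0<\gamma\le\gamma_0$, let $s=\min(\beta,\alpha/d)$, and let $n\to\infty$.*

*(a) If $M/\log n\to0$, then $\mathcal R=n^{-o(1)}$.*

*(b) If $m/\log n\to\infty$ and $M=n^{o(1)}$, then $\mathcal R=n^{-s/(2s+1)+o(1)}$.*

For $N=1$, the minimax exponent thus jumps from $0$ to $s/(2s+1)$ as the number of draws per subject passes the order $\log n$. It then follows the polygon of Section 3.2, and it reaches the value $1/2$ of completely observed curves at $m\asymp n^{x^*}$.

## References

Aitchison J (1986). *The Statistical Analysis of Compositional Data*, Chapman & Hall, London.

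Bakhvalov NS (1959). On the approximate calculation of multiple integrals (in Russian), *Vestnik Moskovskogo Universiteta*, **4**, 3–18.

Bickel PJ and Ritov Y (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, **50**, 381–393.

Birgé L and Massart P (1995). Estimation of integral functionals of a density, *Annals of Statistics*, **23**, 11–29.

Chen K, Delicado P, and Müller HG (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics, *Journal of the Royal Statistical Society B*, **79**, 177–196.

Czolková A, Hron K, and Greven S (2026). Dimension reduction of multivariate densities in Bayes spaces, arXiv:2606.19011.

Davis C and Kahan WM (1970). The rotation of eigenvectors by a perturbation. III, *SIAM Journal on Numerical Analysis*, **7**, 1–46.

Dubey P and Müller HG (2020). Functional models for time-varying random objects, *Journal of the Royal Statistical Society B*, **82**, 275–327.

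Hall P, Müller HG, and Wang JL (2006). Properties of principal component methods for functional and longitudinal data analysis, *Annals of Statistics*, **34**, 1493–1517.

Kerkyacharian G and Picard D (1996). Estimating nonquadratic functionals of a density using Haar wavelets, *Annals of Statistics*, **24**, 485–507.

Kim D, Lee YK, and Park BU (2020). Principal component analysis for Hilbertian functional data, *Communications for Statistical Applications and Methods*, **27**, 149–161.

Lepski O, Nemirovski A, and Spokoiny V (1999). On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, **113**, 221–253.

Lin Z and Yao F (2019). Intrinsic Riemannian functional data analysis, *Annals of Statistics*, **47**, 3533–3577.

Petersen A and Müller HG (2016). Functional data analysis for density functions by transformation to a Hilbert space, *Annals of Statistics*, **44**, 183–218.

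Robins JM, Li L, Mukherjee R, Tchetgen Tchetgen E, and van der Vaart A (2017). Minimax estimation of a functional on a structured high-dimensional model, *Annals of Statistics*, **45**, 1951–1987.

Steyer L and Greven S (2023). Principal component analysis in Bayes spaces for sparsely sampled density functions, arXiv:2309.11352.

Tian K, Kong W, and Valiant G (2017). Learning populations of parameters, *Advances in Neural Information Processing Systems*, **30**.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

van den Boogaart KG, Egozcue JJ, and Pawlowsky-Glahn V (2014). Bayes Hilbert spaces, *Australian and New Zealand Journal of Statistics*, **56**, 171–194.

Yan S and Yao F (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

Zhou H and Müller HG (2023). Functional principal component analysis for distribution-valued processes, arXiv:2310.20088.
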